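# Which Averages of Bayes Rules Are Almost Surely Consistent in Information?

Claude

*Autonomous unpublished manuscript*

A prior turns each initial segment of a sample into a density estimate, and these estimates can be averaged in many ways. Suppose that $X_1,X_2,\ldots$ are independent with law $P_0$, which has density $p_0$ relative to a $\sigma$-finite measure $\lambda$. Let $\mu$ be a prior on laws $P$ with densities $p$, where $p(x)$ is jointly measurable in $(P,x)$. After $k$ observations the posterior mean is

$$\hat p_k(x)=\frac{m(X_1,\ldots,X_k,x)}{m(X_1,\ldots,X_k)},\qquad m(x_1,\ldots,x_k)=\int\prod_{i=1}^k p(x_i)\,d\mu .$$

Its loss is $D_k=D(P_0\|\hat P_k)$, where $D(P_0\|P)=\int\log(p_0/p)\,dP_0$. Our only assumption on the prior is

$$\mu\{P: D(P_0\|P)<\varepsilon\}>0\quad\text{for every }\varepsilon>0. \tag{1}$$

Logarithms are natural. Probabilities and expectations refer to sampling from $P_0$.

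## 1. The Problem.

Barron [1, Lemmas 1 and 2] deduced from (1) that

$$\frac1n\sum_{k=1}^n E\,D_k\to0\qquad\text{and}\qquad E\,D\Big(P_0\,\Big\|\,\frac1n\sum_{k=1}^n\hat P_k\Big)\to0 .$$

The only almost sure conclusion in those lemmas is $\liminf D_n=0$. He asked whether $D_n$ itself tends to zero, in mean or almost surely.

We ask which averages converge almost surely for *every* pair $(P_0,\mu)$ satisfying (1). Take weights $w_k\ge0$ with $w_1>0$, put $W_n=w_1+\cdots+w_n$, and take integers $1\le s_n\le n$. Define

$$\tilde p_n=\frac1{W_n}\sum_{k=1}^n w_k\hat p_k,\qquad \check p_n=\frac1{n-s_n+1}\sum_{k=s_n}^n\hat p_k,\qquad \bar D_n=\frac1{W_n}\sum_{k=1}^n w_kD_k .$$

We find a necessary and sufficient condition in each case. The weights are arbitrary for $\tilde p_n$, and the starting points are arbitrary for $\check p_n$. For $\bar D_n$ we treat monotone weights with $W_n\to\infty$. Under (1) alone, the answers include the following.

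* Barron's equally weighted estimator converges in information almost surely.
* This remains true if the first $O(n/\log\log n)$ posterior means are discarded. It can fail if $s_n(\log\log n)/n\to\infty$.
* The logarithmic means of the losses tend to zero almost surely, but their Cesàro means can be almost surely unbounded.

## 2. The Case for Consistency.

For a set $Z$ of positive integers, let $W_n(Z)$ be the sum of the $w_k$ with $k\in Z$ and $k\le n$. The set has density zero if $|Z\cap[1,n]|=o(n)$. The condition for $\tilde p_n$ is

$$W_n(Z)/W_n\to0\quad\text{for every set $Z$ of density zero.} \tag{2}$$

It holds for equal weights, and more generally for $w_k=k^a$ with $a\ge-1$.

**Theorem 1:** *If (1) and (2) hold, then $D(P_0\|\tilde P_n)\to0$ almost surely and in mean. In particular, (1) implies*

$$\lim_{n\to\infty}D\Big(P_0\,\Big\|\,\frac1n\sum_{k=1}^n\hat P_k\Big)=0\quad\text{almost surely.}$$

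Rates for the expected loss of the equally weighted estimator appear in [2] and [3]. The closest almost sure results are Walker's. In [4] he showed under (1) that the Hellinger distances from $\hat p_k$ to $p_0$ tend to zero in the Cesàro sense. In [5, Theorem 3] he obtained $n^{-1}\sum_{k\le n}D_k\to0$ almost surely, and hence the last display, under the additional assumption

$$\sum_n n^{-2}\,\mathrm{Var}\Big(\log\frac{\hat p_{n-1}(X_n)}{p_0(X_n)}\Big)<\infty. \tag{3}$$

Theorem 1 removes (3) for the averaged estimator. Theorem 5 will show that (3) cannot simply be dropped for the averaged loss.

The other two averages are governed by one test. Let $I_j=\{n:2^{j-1}\le n<2^j\}$ for $j\ge1$. We say that a positive sequence $(h_n)$ *passes the test* if

$$\sum_j e^{-CH_j}<\infty\ \text{ for some }C>0,\qquad\text{where }H_j=\min_{n\in I_j}h_n. \tag{4}$$

It passes if $\liminf h_n/\log\log n>0$, and it fails if $h_n=o(\log\log n)$.

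**Theorem 2:** *If (1) holds and $h_n=n/s_n$ passes the test, then $D(P_0\|\check P_n)\to0$ almost surely.*

Discarding the first half of the estimates has advantages in some aggregation problems [6, Section 2.3]. Here it preserves convergence in mean, by Barron's lemma and convexity, but it fails the test.

**Theorem 3:** *Let the weights be monotone with $W_n\to\infty$. If (1) holds and $h_n=W_n/(nw_n)$ passes the test, then $\bar D_n\to0$ almost surely. In particular, (1) implies*

$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{D(P_0\|\hat P_k)}{k}=0\quad\text{almost surely.}$$

Thus, almost surely, the set $\{k:D_k>\varepsilon\}$ has logarithmic density zero for every $\varepsilon>0$. This strengthens Barron's conclusion that $\liminf D_n=0$.

Lattimore, Hutter and Sunehag [7] proved exponential tail bounds for the total loss when the truth is an atom of a countable prior. They restart the bound on expected loss at stopping times. We use that idea for Theorem 3, in the form of the energy inequality of Meyer [8] and Garsia [9].

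## 3. The Case Against Consistency.

Barron, Schervish and Wasserman [10] showed that (1) does not force the posterior to concentrate on Hellinger neighborhoods of $P_0$. The following examples concern posterior means and their averages. They show that the conditions on $w_k$ and $s_n$ in Section 2 are necessary.

**Theorem 4:** *If (2) fails, there is a pair $(P_0,\mu)$ satisfying (1) for which $\int|\tilde p_n-p_0|\,d\lambda$ does not tend to zero in probability.*

By Pinsker's inequality and Theorem 1, a weighting which always gives $L^1$ consistency in probability therefore always gives almost sure consistency in information. The example uses the limited independence of the values of a random polynomial, an idea due to Joffe [11].

**Theorem 5:** *Let $P_0$ be uniform on $[0,1]$, and consider priors carried by the uniform distributions on $[0,\theta]$, $\theta>0$.*

*(a) If $n/s_n$ fails the test, then some such prior satisfies (1) and gives $\limsup D(P_0\|\check P_n)=\infty$ almost surely.*

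*(b) If the weights are monotone, $W_n\to\infty$, and $W_n/(nw_n)$ fails the test, then some such prior satisfies (1) and gives $\limsup\bar D_n=\infty$ almost surely.*

Part (a) includes the posterior mean itself, for which $s_n=n$. Part (b) includes $w_k=k^a$ for every $a>-1$. The iterated logarithm arises from unusually large gaps between $1$ and the sample maximum, as in Robbins and Siegmund [12].

**Remark:** These failures occur even though $E\,D_n\to0$ for every prior on the uniform scale family that satisfies (1). To see this, let $M=\max_{i\le n}X_i$ and $\Psi_n=\int_{\theta\ge1}\theta^{-n}d\mu$. Condition (1) gives $\log\Psi_n=o(n)$, and log-convexity then gives $\Psi_{n+1}/\Psi_n\to1$. We have $\hat p_n\ge\Psi_{n+1}/\Psi_n$ on $[0,M]$ and $\hat p_n\ge\Psi_{n+1}M^n$ on $(M,1]$. Since $E(1-M)=1/(n+1)$ and $E[n\log^2M]=2/n$,

$$E\,D_n\le\log\frac{\Psi_n}{\Psi_{n+1}}+\frac1{n+1}\log\frac1{\Psi_{n+1}}+\frac2n\to0 .$$

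**Preparation for the proofs.** Let $\mathcal F_k=\sigma(X_1,\ldots,X_k)$, and let $u_k=\hat p_k/p_0$ on $\{p_0>0\}$. Then $\int u_k\,dP_0\le1$. Put $R_0=0$ and

$$R_n=\log\frac{\prod_{i\le n}p_0(X_i)}{m(X_1,\ldots,X_n)}=-\sum_{k=0}^{n-1}\log u_k(X_{k+1}).$$

Fix $\varepsilon>0$. Let $e^{-c}$ be the prior mass of the set in (1), and let $g(x)$ be the mean of $\log(p_0(x)/p(x))$ under the prior conditioned on that set. Since $\int|\log(p_0/p)|\,dP_0\le D(P_0\|P)+2$, the function $g$ is integrable, and $0\le\int g\,dP_0\le\varepsilon$. As in [1], Jensen's inequality gives

$$\Delta_n:=c+\sum_{i=1}^n g(X_i)-R_n\ge0 .$$

Also $Ee^{-R_n}\le1$. Hence $R_n$ is integrable and, by the Borel–Cantelli lemma, $R_n\ge-2\log n$ eventually. The strong law gives $\limsup R_n/n\le\varepsilon$, and this holds for every $\varepsilon>0$. Thus, almost surely,

$$R_n=o(n),\qquad\text{and}\qquad\Delta_k\le2\varepsilon k\ \text{ for all large }k. \tag{5}$$

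The inequalities $\Delta_{k+1}\ge0$ and $\Delta_N\ge0$ yield, respectively,

$$-\log u_k(x)\le\Delta_k+g(x)\quad\text{for $P_0$-almost every }x, \tag{6}$$

$$E\Big[\sum_{i=k}^{N-1}D_i\,\Big|\,\mathcal F_k\Big]=E[R_N\mid\mathcal F_k]-R_k\le\Delta_k+(N-k)\varepsilon . \tag{7}$$

The case $k=0$ of (7) gives Barron's Cesàro convergence of $E\,D_k$.

We next control a truncated loss,

$$D_k(L)=D\big(P_0\,\|\,(1-e^{-L})\hat P_k+e^{-L}P_0\big).$$

Truncating a likelihood ratio from below is a standard device; see for instance [13].

**Lemma A:** *Let $N\ge1$, $L\ge\log(2N)$ and $t>0$. With probability at least $1-e^{-t}$,*

$$\sum_{k=0}^{N-1}D_k(L)\le2R_N+2+2(L+2)t .$$

*Proof.* Put $\tau=e^{-L}$, $\beta=1/(L+2)$ and $\phi(y)=e^{-y}-1+y$. We claim that

$$\phi(\beta y)\le\tfrac{\beta}{2}\phi(y)\qquad\text{for }y\le L.$$

For $y\le0$, the power series gives $\phi(\beta y)\le\beta^2\phi(y)$, and $\beta\le1/2$. For $0\le y\le L$, use $\phi(\beta y)\le\beta^2y^2/2$ and $\phi(y)\ge y^2/(2+y)$. The last inequality is equivalent to $\tanh(y/2)\le y/2$.

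Let $Y_k=-\log((1-\tau)u_k(X_{k+1})+\tau)$. Then $Y_k\le L$, $E[Y_k\mid\mathcal F_k]=D_k(L)$ and $E[e^{-Y_k}\mid\mathcal F_k]\le1$. Hence $E[\phi(Y_k)\mid\mathcal F_k]\le D_k(L)$, and

$$E[e^{-\beta Y_k}\mid\mathcal F_k]=1-\beta D_k(L)+E[\phi(\beta Y_k)\mid\mathcal F_k]\le e^{-\beta D_k(L)/2}.$$

It follows that $\exp\{\beta\sum_{k<N}(D_k(L)/2-Y_k)\}$ has mean at most one. Apply Markov's inequality, and note that $\sum_{k<N}Y_k\le R_N-N\log(1-\tau)\le R_N+1$. ∎

**Proof of Theorem 1.** We first show that (2) makes $W_n$ grow at most polynomially. It suffices to find an integer $i$ such that $W_{n+\lfloor n/i\rfloor}\le2W_n$ for all large $n$. If there is none, choose for each $i$ an integer $n_i$ violating this inequality, with $n_{i+1}\ge2n_i$. The integers in the intervals $(n_i,n_i+\lfloor n_i/i\rfloor]$ form a set $Z$ of density zero. At each right endpoint $W_n(Z)>W_n/2$, contrary to (2).

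For $k\in I_j$ put

$$\tau_k=e^{-2j^2},\qquad v_k=(1-\tau_k)u_k+\tau_k,\qquad D_k^*=D_k(2j^2)=-\int\log v_k\,dP_0 .$$

Since $\tau_k$ decreases faster than any power of $k$, the tails $\delta_K=\sum_{k>K}w_k\tau_k$ tend to zero.

Apply Lemma A with $N=2^j$, $L=2j^2$ and $t=j$. By (5) and the Borel–Cantelli lemma, $\sum_{k\in I_j}D_k^*=o(2^j)$ almost surely. Fix a sample path on which this holds and $D_1<\infty$.

Given $\eta>0$ and $K$, let $\Gamma=\{k>K:D_k^*\le\eta\}$. Its complement has density zero, so $W_n(\Gamma)/W_n\to1$. Moreover,

$$\sum_{k\in\Gamma,\,k\le n}w_kv_k\le\sum_{k\le n}w_ku_k+\delta_K\le\Big(1+\frac{\delta_K}{w_1u_1}\Big)\sum_{k\le n}w_ku_k .$$

Taking logarithms, integrating, and using the convexity of $-\log$ gives

$$D(P_0\|\tilde P_n)\le\log\frac{W_n}{W_n(\Gamma)}+\eta+\int\log\Big(1+\frac{\delta_K}{w_1u_1}\Big)dP_0 .$$

Because $D_1<\infty$, the integral tends to zero as $K\to\infty$ by dominated convergence. Let $n\to\infty$, then $K\to\infty$, then $\eta\to0$. This proves almost sure convergence.

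For convergence in mean, take instead $\Gamma=\{k:E\,D_k\le\eta\}$. Its complement has density zero by Barron's lemma. Dropping the terms outside $\Gamma$ and using convexity gives $E\,D(P_0\|\tilde P_n)\le\log(W_n/W_n(\Gamma))+\eta$. ∎

**Proof of Theorem 2.** Fix $\varepsilon>0$ and let $C$ be as in (4). Note that $H_j\to\infty$. For each $j$ put

$$N=2^j,\qquad s=\max_{n\in I_j}s_n,\qquad L=2\varepsilon s+2j,\qquad t=\min(CH_j,j).$$

Then $s\le N/H_j$, and the numbers $e^{-t}$ are summable over $j$. By Lemma A and (5), almost surely,

$$\sum_{k<N}D_k(L)\le4C\varepsilon N+o(N). \tag{8}$$

Let $j$ be so large that $s\le N/4$, and let $n\in I_j$. The window $[s_n,n]$ contains $s$, and it has between $N/4$ and $N$ terms. By (5), $\Lambda=\sup_k(\Delta_k-2\varepsilon k)$ is almost surely finite. By (6),

$$\frac{\check p_n}{p_0}\ge\frac{u_s}{N}\ge e^{-\Lambda-2\varepsilon s-g-j},\qquad\text{so that}\qquad e^{-L}\le e^{\Lambda+g-j}\,\frac{\check p_n}{p_0}.$$

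The average of $(1-e^{-L})u_k+e^{-L}$ over the window is therefore at most $(1+e^{\Lambda+g-j})\check p_n/p_0$. Convexity gives

$$D(P_0\|\check P_n)\le\frac4N\sum_{k<N}D_k(L)+\int\log(1+e^{\Lambda+g-j})\,dP_0 .$$

The integral tends to zero because $g$ is integrable. By (8), $\limsup D(P_0\|\check P_n)\le16C\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

For Theorem 3 we must control the losses without truncating the likelihood ratio.

**Lemma B:** *Assume (1), fix $\varepsilon>0$, and put*

$$\xi_j=\frac1{\varepsilon2^{j+1}}\sum_{k\in I_j}D_k\,1\{\Delta_k\le2\varepsilon k\}.$$

*Then $E[e^{\beta\xi_j}\mid\mathcal F_{2^{j-1}}]\le e^{2\beta}$ for $0\le\beta\le1/2$.*

*Proof.* All indices below lie in $I_j$. Write $\xi_j=\sum_kY_k$, where $Y_k=D_k1\{\Delta_k\le2\varepsilon k\}/(\varepsilon2^{j+1})$ is nonnegative and $\mathcal F_k$-measurable. Given $k$, let $\sigma$ be the first $l\ge k$ with $\Delta_l\le2\varepsilon l$, if there is one. Then

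$$\sum_{i\ge k}Y_i\le\frac1{\varepsilon2^{j+1}}\sum_{l\ge k}1\{\sigma=l\}\sum_{i\ge l}D_i .$$

On $\{\sigma=l\}\in\mathcal F_l$, inequality (7) bounds $E[\sum_{i\ge l}D_i\mid\mathcal F_l]$ by $2\varepsilon l+(2^j-l)\varepsilon\le\varepsilon2^{j+1}$. Hence

$$E\Big[\sum_{i\ge k}Y_i\,\Big|\,\mathcal F_k\Big]\le1\quad\text{for every }k .$$

The rest is the energy inequality [8, 9]. For each positive integer $r$,

$$\xi_j^{\,r}\le r!\sum_{k_1\le\cdots\le k_r}Y_{k_1}\cdots Y_{k_r}.$$

Sum over $k_r$ conditionally on $\mathcal F_{k_{r-1}}$, and repeat. This gives $E[\xi_j^{\,r}\mid\mathcal F_{2^{j-1}}]\le r!$. The conditional exponential moment is thus at most $1/(1-\beta)\le e^{2\beta}$. ∎

**Proof of Theorem 3.** Nondecreasing weights have $h_n\le1$ and fail the test, so the weights are nonincreasing. Normalize $w_1=1$, fix $\varepsilon>0$, and put

$$U_j=W_{2^{j-1}},\qquad V_j=2^{j-1}w_{2^{j-1}} .$$

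Then $V_jH_j\le U_j$. Monotonicity gives $V_j\le2(U_j-U_{j-1})$, with $U_0=0$. Hence $\sum_{i\le j}V_i\le2U_j$.

For $r\ge0$ let $G_r=\{j:2^r\le U_j<2^{r+1}\}$, which is a finite set. If it is nonempty, put $H_r^*=\min_{j\in G_r}H_j$, and put $\beta_j=V_jH_r^*/2^{r+2}$ for $j\in G_r$. Then $\beta_j\le1/2$ and $\sum_{j\in G_r}\beta_j\le H_r^*$.

Since $\xi_j$ is $\mathcal F_{2^j}$-measurable, successive conditioning in Lemma B gives

$$E\exp\Big(\sum_{j\in G_r}\beta_j\xi_j\Big)\le e^{2H_r^*}.$$

By Markov's inequality,

$$\Pr\Big\{\sum_{j\in G_r}V_j\xi_j>(C+2)2^{r+2}\Big\}\le e^{-CH_r^*}.$$

The groups are disjoint, so these probabilities are summable by (4). Applying the Borel–Cantelli lemma and adding over the groups, we find that almost surely

$$\sum_{i\le j}V_i\xi_i\le8(C+2)U_j+O(1).$$

By (5), only finitely many of the indicators in Lemma B vanish. Consequently, for $n\in I_j$,

$$\sum_{k\le n}w_kD_k\le4\varepsilon\sum_{i\le j}V_i\xi_i+O(1)\le32(C+2)\varepsilon W_n+O(1).$$

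Divide by $W_n$, let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence. For $w_k=1/k$ we have $h_n=W_n\sim\log n$, which passes the test. ∎

**A common part of the counterexamples.** We specify priors as finite measures, since normalization does not affect $\hat p_k$. In both examples $p_0=1$ on a set of Lebesgue measure one. Let $P^{(l)}$ be a law with density $e^{-1/l}$ on that set, so that $D(P_0\|P^{(l)})=1/l$.

Given numbers $k_i\to\infty$ and $0\le b_i=o(k_i)$, assign to $P^{(l)}$ the mass

$$\gamma_l=2^{-l}\min\Big\{1,\ \inf_i e^{k_i/l-b_i}\Big\}>0,\qquad l=1,2,\ldots$$

Any prior containing these atoms satisfies (1). Their contribution to $m(X_1,\ldots,X_k)$ is

$$\sum_l\gamma_le^{-k/l}\le e^{-b_i}\qquad\text{whenever }k\ge k_i. \tag{9}$$

**Proof of Theorem 4.** Choose a set $Z$ of density zero with $\alpha=\limsup W_n(Z)/W_n>0$. After enlarging it if necessary, we may assume that $Z=\{k_1<k_2<\cdots\}$ is infinite. Then $i=o(k_i)$. Choose primes $q_i$ with

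$$\sum_i(k_i+1)^2/q_i\le\alpha/6 .$$

Let $P_0$ be uniform on the unit square, and let $P^{(l)}$ be uniform on $[0,e^{1/l}]\times[0,1]$. Give $P^{(l)}$ the mass $\gamma_l$ corresponding to $b_i=i\log2$.

At stage $i$, divide the unit square into a $q_i\times q_i$ grid, with cells indexed by $\mathbb F_{q_i}^2$. For a polynomial $f$ over $\mathbb F_{q_i}$ of degree less than $k_i$, let $Q_{i,f}$ be uniform on the $q_i$ cells $(a,f(a))$. Its density there is $q_i$. Divide prior mass $2^{-i}$ equally among these laws.

If $X_1,\ldots,X_{k_i}$ fall in distinct columns of grid $i$, exactly one such polynomial $f_i$ passes through their cells. Let $A_i$ be the union of the cells of $f_i$, so that $P_0(A_i)=1/q_i$. Let $\Omega_0$ be the event that, for every $i$, these columns are distinct and $X_{k_i+1}\notin A_i$. Its complement has probability at most

$$\sum_i\Big(\binom{k_i}{2}+1\Big)\Big/q_i\le\frac16 .$$

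Work on $\Omega_0$. For $k\le k_l$, a fraction $q_l^{-k}$ of the polynomials of stage $l$ fit the first $k$ observations, each with likelihood $q_l^{\,k}$. For $k>k_l$, none fits. Thus stage $l$ contributes $2^{-l}1\{k\le k_l\}$ to $m(X_1,\ldots,X_k)$. By (9),

$$m(X_1,\ldots,X_{k_i})\le\sum_{l\ge i}2^{-l}+2^{-i}=3\cdot2^{-i}.$$

So $Q_{i,f_i}$ has posterior probability at least $1/3$ at time $k_i$.

Let $A=\bigcup_iA_i$. Then $\hat P_k(A)\ge1/3$ for every $k\in Z$, while $P_0(A)\le\alpha/6$. On $\Omega_0$, therefore,

$$\frac12\int|\tilde p_n-p_0|\,d\lambda\ge\frac{W_n(Z)}{3W_n}-\frac\alpha6\qquad\text{for all }n .$$

The right side is nonrandom and has upper limit $\alpha/6>0$. ∎

Two more lemmas are needed for Theorem 5.

**Lemma C:** *Suppose that $h_n\ge1$ fails the test. There are positive integers $x_1<x_2<\cdots$ and $n_1,n_2,\ldots$, with $n_{i+1}\ge2n_i$, such that $t_i=n_i2^{-x_i}$ satisfies*

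$$1\le t_i/h_{n_i}\to\infty,\qquad\sum_ie^{-2t_i}=\infty .$$

*Proof.* Let $\nu_j\in I_j$ attain the minimum $H_j$. Choose $1\le C_j\uparrow\infty$ with $\sum_je^{-4C_jH_j}=\infty$. This can be done by holding $C_j$ at each integer value until the corresponding terms add up to at least one. Restrict $j$ to a parity class on which the series still diverges.

Define the integer $x(j)$ by

$$C_jH_j\le t(j):=\nu_j2^{-x(j)}<2C_jH_j .$$

Then $t(j)\ge1$ and $\sum_je^{-2t(j)}=\infty$.

Retain $j$ if $x(j)$ exceeds all its predecessors. Suppose that $j$ is retained and $j+2,\ldots,j+2r$ are not. Then $x(j+2r)\le x(j)$ and $\nu_{j+2r}\ge2^r\nu_j$, so $t(j+2r)\ge2^rt(j)$. The retained term and the discarded terms immediately after it therefore add up to at most

$$\sum_{r\ge0}e^{-2^{r+1}t(j)}\le2e^{-2t(j)} .$$

Hence the series over retained indices diverges. Delete the finitely many of these with $x(j)\le0$, and list the remaining pairs $(x(j),\nu_j)$ as $(x_i,n_i)$. ∎

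**Lemma D:** *Let $x_i,n_i$ be as in Lemma C. Suppose that $0<k_i\le n_i$, $L_i\ge1$, and $b_i:=L_1+\cdots+L_i=o(k_i)$. For $P_0$ uniform on $[0,1]$, some prior on the uniform scale family satisfies (1) and has the following property. Almost surely, for infinitely many $i$, every convex combination $Q$ of the $\hat P_k$ with $k_i\le k\le n_i$ satisfies*

$$D(P_0\|Q)\ge2^{-x_i}L_i-2 .$$

*Proof.* Put mass $\gamma_l$ at $\theta=e^{1/l}$. Put mass $e^{-b_{i-1}}$ at $\theta_i=1-2^{-x_i}$, where $b_0=0$. Let $T_i$ be the first $n$ for which $X_n>\theta_i$.

Given $T_1,\ldots,T_{i-1}$, the observation $X_{T_{i-1}}$ is uniform on $(\theta_{i-1},1]$, and the later observations form an independent sample from $P_0$. That observation is at most $\theta_i$ with conditional probability at least $1/2$. Hence

$$\Pr\{T_i>n_i\mid T_1,\ldots,T_{i-1}\}\ge\tfrac12\theta_i^{\,n_i}\ge\tfrac12e^{-2t_i}.$$

These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, almost surely $T_i>n_i$ for infinitely many $i$.

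Take such an $i$, an index $k_i\le k\le n_i$, and a point $z\in B=(\theta_i,1]$. The atom at $\theta_i$ gives

$$m(X_1,\ldots,X_k)\ge e^{-b_{i-1}}\theta_i^{-k}.$$

The atoms at $\theta_1,\ldots,\theta_i$ assign density zero to $z$. Using (9), $\theta_i\ge1/2$ and $\sum_{l\ge i}e^{-b_l}\le2e^{-b_i}$, we get

$$m(X_1,\ldots,X_k,z)\le e^{-b_i}+\sum_{l>i}e^{-b_{l-1}}\theta_l^{-k-1}\le5e^{-b_i}\theta_i^{-k}.$$

Thus $\hat p_k\le5e^{-L_i}$ on $B$, and so $Q(B)\le5e^{-L_i}P_0(B)$. Passing to the partition $\{B,B^c\}$ cannot increase the divergence. Therefore

$$D(P_0\|Q)\ge2^{-x_i}(L_i-\log5)+\theta_i\log\theta_i\ge2^{-x_i}L_i-2 .\qquad∎$$

**Proof of Theorem 5.** For (a), apply Lemma C to $h_n=n/s_n$, and put $k_i=s_{n_i}$. Then $k_i2^{-x_i}=t_i/h_{n_i}\to\infty$. Let

$$K_i=\inf_{l\ge i}(k_l2^{-x_l})^{1/2},\qquad L_i=K_i2^{x_i}.$$

We have $1\le K_i\uparrow\infty$ and $b_i\le2K_i2^{x_i}\le2k_i/K_i=o(k_i)$. By Lemma D, almost surely $D(P_0\|\check P_{n_i})\ge K_i-2$ for infinitely many $i$.

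For (b), suppose first that the weights are nonincreasing. Then $h_n=W_n/(nw_n)\ge1$, and Lemma C applies. Put

$$\eta_i=(h_{n_i}/t_i)^{1/2},\qquad k_i=n_i/2,\qquad L_i=\eta_in_i .$$

Here $L_i\ge n_i/\sqrt{t_i}\ge1$. Also $b_i=o(k_i)$, because $\eta_i\to0$ and $n_{i+1}\ge2n_i$. By Lemma D, almost surely there are infinitely many $i$ for which

$$D_k\ge\eta_it_i-2\qquad\text{for all }n_i/2\le k\le n_i. \tag{10}$$

The right side tends to infinity. For all large such $i$,

$$\bar D_{n_i}\ge\frac{n_iw_{n_i}}{2W_{n_i}}(\eta_it_i-2)=\frac{\eta_it_i-2}{2h_{n_i}}\ge\frac1{2\eta_i}-1 ,$$

and so $\limsup\bar D_n=\infty$.

If the weights are nondecreasing, use the prior just constructed for equal weights. The indices in (10) then carry at least half of $W_{n_i}$, and again $\limsup\bar D_n=\infty$. ∎

## REFERENCES

[1] A.R. Barron, "Are Bayes Rules Consistent in Information?" in *Open Problems in Communication and Computation*, T.M. Cover and B. Gopinath, eds., Springer, Section 3.20 (1987).

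[2] Y. Yang and A.R. Barron, "Information-Theoretic Determination of Minimax Rates of Convergence," *Ann. Statistics*, 27, pp. 1564-1599 (1999).

[3] R. Martin and L. Hong, "On Convergence Rates of Bayesian Predictive Densities and Posterior Distributions," arXiv:1210.0103 (2012).

[4] S.G. Walker, "On Sufficient Conditions for Bayesian Consistency," *Biometrika*, 90, pp. 482-488 (2003).

[5] S.G. Walker, "New Approaches to Bayesian Consistency," *Ann. Statistics*, 32, pp. 2028-2043 (2004).

[6] M.M. Høgsgaard, P. Rebeschini, and T. Wegel, "Reconciling Universal and Uniform Learning with Q-Aggregation," arXiv:2609.05041 (2026).

[7] T. Lattimore, M. Hutter, and P. Sunehag, "Concentration and Confidence for Discrete Bayesian Sequence Predictors," arXiv:1307.0127 (2013).

[8] P.-A. Meyer, "Une majoration du processus croissant naturel associé à une surmartingale," *Séminaire de Probabilités*, 2, pp. 166-170 (1968).

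[9] A.M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin (1973).

[10] A.R. Barron, M.J. Schervish, and L. Wasserman, "The Consistency of Posterior Distributions in Nonparametric Problems," *Ann. Statistics*, 27, pp. 536-561 (1999).

[11] A. Joffe, "On a Set of Almost Deterministic k-Independent Random Variables," *Ann. Probability*, 2, pp. 161-162 (1974).

[12] H. Robbins and D. Siegmund, "On the Law of the Iterated Logarithm for Maxima and Minima," *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 3, pp. 51-70 (1972).

[13] W.H. Wong and X. Shen, "Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs," *Ann. Statistics*, 23, pp. 339-362 (1995).
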